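# Strong Consistency of the Lasso under Dependence, without Mixing Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chatterjee and Lahiri (2011) proved that iid errors with a finite mean make the Lasso strongly consistent for every design whose normalized Gram matrix has a nonsingular limit. We ask how much dependence this theorem tolerates. Our main result is that it holds for *every* stationary strongly mixing error sequence, with no rate of mixing and no moment beyond the first. This follows from a new strong law for time-varying functions of a stationary strongly mixing process. For errors with finite variance, we characterize the spectral measures that guarantee strong consistency for all such designs. For Gaussian errors we find a different necessary and sufficient condition, which holds whenever the autocovariances tend to zero but can fail under ergodicity. We also show that the theorem is false for stationary ergodic martingale differences.

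*AMS (2000) subject classification.* Primary 62J07, 60F15; secondary 60G10, 62M10.

*Keywords and phrases.* Penalized regression, strong law, strong mixing, spectral measure, infinite variance.

## 1 Introduction

Let the observations satisfy

$$y_i=\mathbf x_i'\boldsymbol\beta+\epsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

where the $\mathbf x_i\in\mathbb R^p$ are nonrandom, $p$ is fixed, and $\{\epsilon_i\}_{i\in\mathbb Z}$ is stationary with mean zero. Stationarity is always meant in the strict sense. For $\lambda\ge0$, the Lasso of Tibshirani (1996) is

$$\widehat{\boldsymbol\beta}_n(\lambda)=\operatorname*{argmin}_{\mathbf u\in\mathbb R^p}\ \sum_{i=1}^n(y_i-\mathbf x_i'\mathbf u)^2+\lambda\|\mathbf u\|_1. \tag{1.2}$$

The choice $\lambda=0$ gives least squares. We call the design *regular* if

$$\mathbf C_n=\frac1n\sum_{i=1}^n\mathbf x_i\mathbf x_i'\to\mathbf C\quad\text{for a nonsingular matrix }\mathbf C. \tag{1.3}$$

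For regular designs, penalties $\lambda_n=o(n)$ and iid errors with finite variance, Knight and Fu (2000) proved weak consistency. Chatterjee and Lahiri (2011) obtained almost sure convergence from $\mathbf E|\epsilon_0|<\infty$ alone. Their conditions on the moments and on the penalty cannot in general be improved, which leaves the assumption of independence. It is a restrictive one here, since almost sure convergence describes a single record that grows over time, and such records are usually serially dependent.

Say that the errors have **property (SC)** if $\widehat{\boldsymbol\beta}_n(\lambda_n)\to\boldsymbol\beta$ with probability (w.p.) 1 for every $p$, every regular design, every $\boldsymbol\beta$ and every $\lambda_n=o(n)$. Which stationary sequences have this property?

Theorem 2.1 shows that all integrable strongly mixing sequences do. The ergodic theorem does not give this, because $\mathbf x_i\epsilon_i$ is not stationary. Strong laws for nonstationary mixing sequences do not give it either, because they need a mixing rate and are false without one. We prove in Theorem 2.2 that no rate is needed when the summands have the form $g_i(\xi_i)$ with $\{\xi_i\}$ stationary. The functions $g_i$ may vary arbitrarily with $i$, subject to an integrable envelope.

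We then drop mixing. Theorem 2.3 identifies exactly the spectral measures that force (SC). In particular, any spectral density suffices, however long the memory. Theorem 2.4 decides (SC) for every stationary Gaussian sequence. Theorem 2.5 shows that, when the variance is infinite, two familiar substitutes for mixing fail: causal functions of iid variables, and martingale differences. We do not give a criterion that decides (SC) for each individual non-Gaussian process.

The earlier work closest to ours is as follows. For iid errors, the weighted strong law behind the theorem of Chatterjee and Lahiri is also in Baxter et al. (2004). Strong consistency of least squares was studied by Lai et al. (1978) and, under dependence, by Chen et al. (1981), Solo (1981) and Yajima (1988). These papers allow more general designs, but their results for correlated errors use finite variance and quantitative restrictions on the dependence. High dimensional Lasso bounds for time series (Basu and Michailidis (2015), Wu and Wu (2016), Han and Tsay (2020), Wong et al. (2020)) also use assumptions of both kinds. The strong laws of McLeish (1975), Berbee (1987) and Rio (1995) for nonstationary mixing sequences require a rate, at best $\sum_n\alpha(n)/n<\infty$ for bounded summands. In ergodic theory, Conze (1973) proved convergence along sequences of positive lower density for systems with Lebesgue spectrum. The approximation argument behind that result covers Theorem 2.1 when the design is bounded or the variance is finite, and we use it in proving Theorem 2.3. By Theorem 2.5, it cannot cover the general case.

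Section 2 states and discusses the theorems, and Section 3 proves them.

## 2 Main Results

*2.1. Strongly mixing errors.* For $\sigma$-fields $\mathcal A$ and $\mathcal B$, let

$$\alpha(\mathcal A,\mathcal B)=\sup\{|\mathbf P(A\cap B)-\mathbf P(A)\mathbf P(B)|:A\in\mathcal A,\ B\in\mathcal B\}.$$

A stationary sequence $\{\xi_i\}$ is *strongly mixing* if

$$\alpha(n)=\alpha\big(\sigma(\xi_i:i\le0),\ \sigma(\xi_i:i\ge n)\big)\to0 .$$

For $a\ge0$, let $\boldsymbol\beta^*(a)$ be the minimizer of $(\mathbf u-\boldsymbol\beta)'\mathbf C(\mathbf u-\boldsymbol\beta)+a\|\mathbf u\|_1$.

**Theorem 2.1.** *Let $\{\epsilon_i\}$ be stationary and strongly mixing, with $\mathbf E|\epsilon_0|<\infty$ and $\mathbf E\epsilon_0=0$. For every regular design,*

$$\sup_{\lambda\ge0}\big\|\widehat{\boldsymbol\beta}_n(\lambda)-\boldsymbol\beta^*(\lambda/n)\big\|\to0\quad\text{w.p. 1}. \tag{2.1}$$

*In particular, $\widehat{\boldsymbol\beta}_n(\lambda_n)\to\boldsymbol\beta$ w.p. 1 for any penalties, possibly data dependent, with $\lambda_n/n\to0$ w.p. 1. If $\boldsymbol\beta\ne\mathbf 0$, this condition on $\lambda_n$ is also necessary.*

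Thus Theorems 2.1 and 2.2 of Chatterjee and Lahiri (2011) remain true with "iid" replaced by "stationary and strongly mixing". This covers, for instance, every centered integrable function of a stationary aperiodic Harris recurrent Markov chain. The result rests on the following strong law.

**Theorem 2.2.** *Let $\{\xi_i\}$ be stationary and strongly mixing, with values in any measurable space. Let $g_1,g_2,\dots$ be measurable real functions such that*

$$\mathbf E\,G(\xi_0)<\infty,\qquad\text{where}\quad G(z)=\sup_{n\ge1}\Big(\frac1n\sum_{i=1}^ng_i(z)^2\Big)^{1/2}. \tag{2.2}$$

*Then*

$$\frac1n\sum_{i=1}^n\{g_i(\xi_i)-\mathbf Eg_i(\xi_i)\}\to0\quad\text{w.p. 1}. \tag{2.3}$$

To our knowledge this is new even when the $g_i$ are indicator functions. It extends Theorem 2.1 at once to heterogeneous mean zero errors $\epsilon_i=h_i(\xi_i)$ with $\mathbf E\sup_i|h_i(\xi_0)|<\infty$. Stationarity of the underlying sequence cannot be weakened to equality of the marginal distributions, as an example of a standard type shows (cf. Berbee (1987)).

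**Example 2.1.** Fill the blocks $(2^{k-1},2^k]$ independently. With probability $1-1/k$ the $k$th block consists of independent fair signs, and with probability $1/k$ it repeats one fair sign. All marginals agree, and the mixing coefficient at lag $n$ is $O(1/\log n)$, uniformly in time. Infinitely many blocks are constant w.p. 1, so the sample mean does not tend to zero.

*2.2. The finite variance case.* Let $\mathbb T=\mathbb R/\mathbb Z$ and $e(t)=\exp(2\pi\sqrt{-1}\,t)$. If $\mathbf E\epsilon_0^2<\infty$, the spectral measure is the finite symmetric measure $\mu$ on $\mathbb T$ with

$$r(h)=\mathbf E\epsilon_0\epsilon_h=\int e(h\theta)\,d\mu(\theta).$$

Weak consistency holds for all regular designs as soon as $\mu$ has no atoms (see Lemma 3.4(a)). Strong consistency is governed by the condition

$$\mu\Big(\limsup_{k\to\infty}I_k\Big)=0\quad\text{for every sequence of arcs }I_k\text{ with lengths }|I_k|\le2^{-k}. \tag{2.4}$$

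**Theorem 2.3.** *Let $\mu$ be a finite symmetric measure on $\mathbb T$.*

*(a) If (2.4) holds, every stationary mean zero sequence with spectral measure $\mu$ has property (SC).*

*(b) If (2.4) fails, some bounded stationary mean zero sequence with spectral measure $\mu$ does not have property (SC). The failure occurs for a design with $p=1$ and $x_i=\pm1$.*

The sets in (2.4) have Hausdorff dimension zero. Hence the condition holds for every spectral density, and for many singular spectra as well. Its form reflects the fact that a design can try a new frequency each time the sample size doubles. Part (a) does not assume ergodicity, and the process constructed for (b) is not ergodic.

*2.3. The Gaussian case.* Let $\mathcal D_k$ be the partition of $\mathbb T=[0,1)$ into $2^k$ half-open intervals of equal length. For $k\ge2$ and $\delta>0$, let $H_k(\delta)$ be the union of those $I\in\mathcal D_k$ with $\mu(I)>\delta/\log k$.

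**Theorem 2.4.** *A stationary mean zero Gaussian sequence with spectral measure $\mu$ has property (SC) if and only if*

$$\lim_{k\to\infty}\mu\big(H_k(\delta)\big)=0\quad\text{for every }\delta>0. \tag{2.5}$$

*If (2.5) fails, strong consistency fails for a design with $p=1$ and $x_i=\pm1$. Condition (2.5) holds whenever $r(h)\to0$.*

In terms of $n=2^k$, the condition concerns the frequency bands of width $1/n$ whose mass is of order $1/\log\log n$ or more. Together they must carry a vanishing share of the variance.

**Example 2.2.** Choose positive integers $k_1<k_2<\cdots$ with $\log(k_{l+1}-1)\ge2^{l+1}$. Let $\mu$ be the law of $\pm\sum_l\kappa_l2^{-k_l}$, where the sign and the digits $\kappa_l\in\{0,1\}$ are independent and fair. Since $\mu$ has no atoms, the associated Gaussian sequence is ergodic (Maruyama (1949)), and the Lasso is weakly consistent for every regular design. For $k=k_{l+1}-1$, however, every interval of $\mathcal D_k$ with positive mass has mass at least $2^{-l-1}\ge1/\log k$. So (2.5) fails, and with it (SC).

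*2.4. Infinite variance without mixing.* A stationary martingale difference sequence with finite variance has a spectral density. So does a centered square integrable causal function $\Phi(\eta_i,\eta_{i-1},\dots)$ of iid variables. Both therefore have property (SC). Neither conclusion survives infinite variance.

**Theorem 2.5.** *There is a regular design with $p=1$ and $x_n=O(\sqrt{\log n})$ for which each of the following classes contains a stationary ergodic mean zero error sequence such that*

$$\limsup_{n\to\infty}|\widehat\beta_n(\lambda_n)|=\infty\quad\text{w.p. 1}$$

*for every $\beta$ and every $\lambda_n=o(n)$:*

*(a) causal functions of an iid sequence with $\mathbf E|\epsilon_0|^\nu<\infty$ for all $1\le\nu<2$;*

*(b) martingale difference sequences with $\mathbf E|\epsilon_0|<\infty$.*

## 3 Proofs

The letter $K$ denotes absolute constants, which may change from line to line. Put $\mathbf W_n=n^{-1}\sum_{i\le n}\mathbf x_i\epsilon_i$ and $Q_k=\{2^{k-1}+1,\dots,2^k\}$. If the Cesàro means of a sequence tend to zero, or are bounded, then the same holds for its averages over $Q_k$.

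The optimality condition for (1.2) reads

$$\mathbf C_n\big(\widehat{\boldsymbol\beta}_n(\lambda)-\boldsymbol\beta\big)=\mathbf W_n-\frac{\lambda}{2n}\mathbf z, \tag{3.1}$$

where $\mathbf z\in[-1,1]^p$ is a subgradient of $\|\cdot\|_1$ at $\widehat{\boldsymbol\beta}_n(\lambda)$. Hence, for a regular design and $\lambda_n=o(n)$, strong consistency is equivalent to $\mathbf W_n\to\mathbf 0$ w.p. 1.

The first lemma is due to Dehling and Philipp (1982). It follows from the scalar covariance inequality and Grothendieck's inequality.

**Lemma 3.1.** *Let $U$ and $V$ take values in the unit ball of a separable real Hilbert space, and be measurable with respect to $\mathcal A$ and $\mathcal B$ respectively. Then*

$$|\mathbf E\langle U,V\rangle-\langle\mathbf EU,\mathbf EV\rangle|\le K\alpha(\mathcal A,\mathcal B).$$

The next lemma is the main step. Mixing rates are usually needed because mixing is invoked once at each scale and the resulting errors are added. We collect all scales into two Hilbert space vectors, one determined by the past and one by the future, and invoke mixing only once. The recursion (3.4) is a pathwise analogue of the variance recursion of Ibragimov (1975). The comparison of ergodic averages with martingales on nested intervals is also a known device; see Jones et al. (1998).

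**Lemma 3.2.** *Let $m=12$. Let $\{\xi_j\}$ be stationary and strongly mixing, and let $\{\xi_j'\}$ be an independent copy. Let $g_{k,j}$, for $k\ge0$ and $1\le j\le m^k$, be measurable functions with $\sum_jg_{k,j}(z)^2\le m^kG(z)^2$, where $G\ge0$ and $\mathbf EG(\xi_0)<\infty$. Put*

$$Y_k=m^{-k}\sum_{j=1}^{m^k}\{g_{k,j}(\xi_j)-g_{k,j}(\xi_j')\}.$$

*Then $\sum_kY_k^2<\infty$ w.p. 1.*

**Proof of Lemma 3.2.** The sequence $\zeta_j=(\xi_j,\xi_j')$ is stationary, and its mixing coefficients are at most $2\alpha(n)$ (Bradley (2005), Theorem 5.1). Put $h_{k,j}(z,z')=g_{k,j}(z)-g_{k,j}(z')$ for $1\le j\le m^k$, and $h_{k,j}=0$ for all other integers $j$. With $\bar G(z,z')=G(z)+G(z')$, we have $\sum_jh_{k,j}^2\le m^k\bar G^2$.

*Step 1: a random grid.* Let $\omega_0,\omega_1,\dots$ be independent and uniform on $\{0,\dots,m-1\}$, and independent of $\zeta$. Put

$$t_k=\sum_{l<k}\omega_lm^l,\qquad \Lambda_k=\{-t_k,\dots,-t_k+m^k-1\}.$$

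These intervals are nested and contain $0$. Split $\Lambda_{k+1}$, from left to right, into intervals $B_{k,0},\dots,B_{k,m-1}$ of length $m^k$. Then $\Lambda_k=B_{k,\omega_k}$.

Let $\zeta^{(k)}=(\zeta_{j-t_k})_{j\in\mathbb Z}$ and $\mathcal G_k=\sigma(\zeta^{(k)},\omega_k,\omega_{k+1},\dots)$. Then $\mathcal G_k=\mathcal G_{k+1}\vee\sigma(\omega_k)$. By stationarity, the conditional law of $\zeta^{(k)}$ given $\omega$ does not depend on $\omega$. Hence $(\omega_0,\dots,\omega_k)$ is independent of $\mathcal G_{k+1}$. In particular, given $\mathcal G_{k+1}$, the digit $\omega_k$ is uniform, and $t_{k+1}$ is uniform on $\{0,\dots,m^{k+1}-1\}$.

*Step 2: a recursion.* For a finite set $I\subset\mathbb Z$, define the array

$$F_I(l,s)=\sum_{j\in I}h_{l,j+s}(\zeta_j),\qquad l\ge0,\ s\in\mathbb Z .$$

Let $\mathcal H_k$ be the Hilbert space of arrays indexed by $l\ge k$ and $s\in\mathbb Z$, with inner product

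$$\langle F,F'\rangle_k=m^{-2k}\sum_{l\ge k}2^{k-l-1}m^{-l}\sum_{s\in\mathbb Z}F(l,s)F'(l,s).$$

The definition and the triangle inequality give

$$\|F\|_{k+1}^2\le2m^{-2}\|F\|_k^2,\qquad \|F_I\|_k\le m^{-k}\sum_{j\in I}\bar G(\zeta_j). \tag{3.2}$$

Write $F_{k,a}=F_{B_{k,a}}$ and $F_{k,-1}=0$. Then

$$F_{k,a}(l,s)=\Psi_{k,a}(l,s-t_{k+1}),\qquad \Psi_{k,a}(l,s)=\sum_{j=am^k}^{(a+1)m^k-1}h_{l,j+s}\big(\zeta^{(k+1)}_j\big). \tag{3.3}$$

The inner product is invariant under translation in $s$. So each $\langle F_{k,a},F_{k,b}\rangle_k$ is a function of $\zeta^{(k+1)}$ alone. Define

$$U_k=F_{k,\omega_k-1},\quad V_k=\sum_{b>\omega_k}F_{k,b},\quad X_k=\|F_{\Lambda_k}\|_k^2,\quad R_k=\langle U_k,V_k\rangle_k.$$

The variables $X_k$ and $R_k$ are $\mathcal G_k$-measurable. Their conditional means given $\mathcal G_{k+1}$ are the finite averages

$$D_k=\frac1m\sum_{a=0}^{m-1}\|F_{k,a}\|_k^2,\qquad \bar R_k=\frac1m\sum_{a=0}^{m-1}\sum_{b>a}\langle F_{k,a-1},F_{k,b}\rangle_k .$$

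We have $X_k\le mD_k$ and $\|U_k\|_k^2,\ \|V_k\|_k^2\le m^2D_k$. By (3.2) and the ergodic theorem, $\sup_kD_k<\infty$ w.p. 1.

Expand $\|\sum_aF_{k,a}\|_k^2$. The diagonal and adjacent terms contribute at most $3mD_k$, and the remaining terms contribute exactly $2m\bar R_k$. Since $m=12$, (3.2) yields

$$X_{k+1}\le\tfrac12D_k+\tfrac13\bar R_k. \tag{3.4}$$

*Step 3: $\sum_kD_k<\infty$ w.p. 1.* Consider the map that replaces $(\zeta_j)$ by $(\zeta_{j+1})$ and adds $1$, with carrying, to the $m$-adic integer $\omega$. It is the product of a mixing transformation and an ergodic one, so it is ergodic. Almost surely it leaves $\zeta^{(k+1)}$, and hence $D_k$, unchanged for all large $k$. Therefore $\{\sum_kD_k=\infty\}$ has probability $0$ or $1$. Suppose that the probability is $1$.

Fix $k_0$. In this step all sums run over $k_0\le k\le N$, and $T_N=\sum D_k$. Put

$$d_k=3(D_k-X_k)+\bar R_k-R_k .$$

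Summing (3.4) and rearranging gives

$$\sum R_k\ge\tfrac32T_N-3X_{k_0}-\sum d_k. \tag{3.5}$$

The variable $d_k$ is $\mathcal G_k$-measurable and has conditional mean zero given $\mathcal G_{k+1}$. Moreover $|d_k|\le cD_k$, where $c=3m+2m^2$. Apply Hoeffding's lemma conditionally on $\mathcal G_{k_0+1},\mathcal G_{k_0+2},\dots$ in turn. For every $\tau>0$ this gives

$$\mathbf E\exp\Big(\tau\sum d_k-\tfrac12\tau^2c^2\sum D_k^2\Big)\le1 .$$

Given $L>0$, take $\tau=1/(4c^2L)$. If $\sup_kD_k\le L$ and $\sum d_k>T_N/4$, the exponent is at least $\tau T_N/8$. So, for every $t>0$,

$$\mathbf P\Big(\sum d_k>T_N/4\Big)\le \exp(-\tau t/8)+\mathbf P(T_N\le t)+\mathbf P\big(\sup_kD_k>L\big).$$

Let $N$, then $t$, then $L$ tend to infinity. In view of (3.5), we obtain

$$\mathbf P\Big(\sum R_k\ge T_N>0\Big)\to1\qquad(N\to\infty).$$

Now regard $U=(U_k)$ and $V=(V_k)$ as vectors in $\mathcal H_{k_0}\oplus\dots\oplus\mathcal H_N$. Then $\langle U,V\rangle=\sum R_k$ and $\|U\|\|V\|\le m^2T_N$. With the convention $0/0=0$, it follows that

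$$\liminf_{N\to\infty}\mathbf E\Big\langle\frac U{\|U\|},\frac V{\|V\|}\Big\rangle\ge m^{-2}. \tag{3.6}$$

Condition on $\omega$. Since $\Lambda_{k_0}\subset\Lambda_k$ for $k\ge k_0$, the vector $U$ depends only on the $\zeta_j$ to the left of $\Lambda_{k_0}$, and $V$ only on those to its right. Exchanging $\xi$ and $\xi'$ changes the sign of $U$, so $U/\|U\|$ has conditional mean zero. By Lemma 3.1, the expectation in (3.6) is at most $K\alpha(m^{k_0})$ for every $N$. This contradicts (3.6) when $k_0$ is large.

*Step 4: conclusion.* If $\omega_k\ne m-1$, then $\{1,\dots,m^k\}\subset\Lambda_{k+1}$, and so $Y_k=m^{-k}F_{\Lambda_{k+1}}(k,0)$. By (3.3) and the conditional uniformity of $t_{k+1}$,

$$
\begin{aligned}
\mathbf E\big[Y_k^2\,\mathbb 1(\omega_k\ne m-1)\,\big|\,\mathcal G_{k+1}\big]
&\le m^{-3k-1}\sum_sF_{\Lambda_{k+1}}(k,s)^2\\
&\le\frac2m\|F_{\Lambda_{k+1}}\|_k^2\le2mD_k .
\end{aligned}
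$$

The event $A_k=\{\sum_{l\ge k}D_l\le1\}$ belongs to $\mathcal G_{k+1}$. Therefore

$$\mathbf E\sum_kY_k^2\,\mathbb 1(\omega_k\ne m-1)\mathbb 1(A_k)\le2m\,\mathbf E\sum_kD_k\mathbb 1(A_k)\le2m .$$

By Step 3, w.p. 1 the event $A_k$ occurs for all large $k$. Hence $\sum_kY_k^2\mathbb 1(\omega_k\ne m-1)<\infty$ w.p. 1. The sequence $(Y_k)$ is independent of $\omega$, and $(m-1-\omega_k)_k$ has the same law as $\omega$. So also $\sum_kY_k^2\mathbb 1(\omega_k\ne0)<\infty$ w.p. 1. Adding the two series proves the lemma. □

**Lemma 3.3.** *Let $\{\epsilon_j\}$ be stationary and integrable. If $\mathbf P(n^{-1}\sum_{j\le n}w_j\epsilon_j\to0)<1$ for some bounded complex sequence $\{w_j\}$, then the same is true for some sequence with values $\pm1$.*

**Proof of Lemma 3.3.** Taking the real or imaginary part and rescaling, we may assume $w_j\in[-1,1]$. Let $s_j$ be independent signs with means $w_j$, independent of the errors. Since $\sum_j\mathbf E\min(1,\epsilon_0^2/j^2)\le K\mathbf E|\epsilon_0|$, we have $\sum_j\epsilon_j^2/j^2<\infty$ w.p. 1. Kolmogorov's strong law, applied conditionally on the errors, gives $n^{-1}\sum_{j\le n}(s_j-w_j)\epsilon_j\to0$ w.p. 1. By Fubini's theorem, almost every realization of $\{s_j\}$ has the required property. □

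Call real numbers $u_{k,j}$, $1\le j\le2^k$, a *weight array* if $\sum_ju_{k,j}^2\le2^k$ for each $k$. For such an array put

$$S_k(\epsilon)=2^{-k}\sum_ju_{k,j}\epsilon_j,\qquad \phi_k(\theta)=2^{-k}\sum_ju_{k,j}e(j\theta).$$

For $I\in\mathcal D_k$, put $v_I=\sup_I|\phi_k|+\int_I|\phi_k'|$. Part (a) of the next lemma is the large sieve argument of Gallagher (1967).

**Lemma 3.4.** *Let $\{\epsilon_j\}$ be stationary with mean zero, finite variance and spectral measure $\mu$.*

*(a) For every weight array, $\sum_{I\in\mathcal D_k}v_I^2\le K$. Consequently*

$$\mathbf ES_k(\epsilon)^2=\int|\phi_k|^2d\mu\le K\max_{I\in\mathcal D_k}\mu(I).$$

*(b) If $S_k(\epsilon)\to0$ w.p. 1 for every weight array, then (SC) holds.*

**Proof of Lemma 3.4.** Let $n=2^k$. We have $v_I\le n\int_I|\phi_k|+2\int_I|\phi_k'|$, and therefore

$$v_I^2\le2n\int_I|\phi_k|^2+\frac8n\int_I|\phi_k'|^2 .$$

By Parseval's identity, $\int|\phi_k|^2\le1/n$ and $\int|\phi_k'|^2\le4\pi^2n$. This proves (a).

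For (b), let $\{x_i\}$ be one coordinate of a regular design, scaled so that $\sum_{i\le n}x_i^2\le n$ for all $n$. Fix $J$, and let $P_{k,a}$ be the set of integers in $((a-1)2^k/J,\ a2^k/J]$, for $1\le a\le J$. For $2^{k-1}<n\le2^k$,

$$\Big|\sum_{i\le n}x_i\epsilon_i\Big|\le\sum_{a=1}^J\Big|\sum_{i\in P_{k,a}}x_i\epsilon_i\Big|+2^{k/2}\max_a\Big(\sum_{i\in P_{k,a}}\epsilon_i^2\Big)^{1/2}.$$

The first term is $o(2^k)$ w.p. 1 by hypothesis. By the ergodic theorem, $n^{-1}\sum_{i\le n}\epsilon_i^2$ has a finite limit $\Sigma$ w.p. 1, so the second term is $2^k(\Sigma/J+o(1))^{1/2}$. Letting $J\to\infty$ gives $\mathbf W_n\to\mathbf 0$ w.p. 1. □

**Proof of Theorem 2.1.** Apply Theorem 2.2, proved next, with $\xi_i=\epsilon_i$ and $g_i(z)=x_{i,j}z$ for each $j\le p$. By (1.3), $G(z)$ is a finite multiple of $|z|$. Thus $\mathbf W_n\to\mathbf 0$ w.p. 1.

Write $\boldsymbol\beta^*=\boldsymbol\beta^*(\lambda/n)$ and $\boldsymbol\Delta=\widehat{\boldsymbol\beta}_n(\lambda)-\boldsymbol\beta^*$. Comparison with $\mathbf u=\boldsymbol\beta$ shows that $\|\boldsymbol\beta^*\|_1\le\|\boldsymbol\beta\|_1$. Also $\mathbf C(\boldsymbol\beta^*-\boldsymbol\beta)=-\lambda\mathbf z^*/(2n)$ for a subgradient $\mathbf z^*$ at $\boldsymbol\beta^*$. Subtract this from (3.1) and use $\boldsymbol\Delta'(\mathbf z-\mathbf z^*)\ge0$ to get

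$$\boldsymbol\Delta'\mathbf C_n\boldsymbol\Delta\le\|\boldsymbol\Delta\|\big(\|\mathbf W_n\|+2\|\boldsymbol\beta\|_1\|\mathbf C_n-\mathbf C\|\big).$$

The factor in parentheses does not involve $\lambda$, and (2.1) follows.

Sufficiency of $\lambda_n/n\to0$ is immediate from (3.1). Conversely, if $\beta_j\ne0$ and the estimator converges to $\boldsymbol\beta$, then $|z_j|=1$ eventually, and (3.1) forces $\lambda_n/n\to0$. □

**Proof of Theorem 2.2.** Let $g_{k,j}$ be any array as in Lemma 3.2, and put $M_k=m^{-k}\sum_jg_{k,j}(\xi_j)$. We first show that

$$M_k-\mathbf EM_k\to0\quad\text{w.p. 1}. \tag{3.7}$$

Replacing $g_{k,j}$ by $g_{k,j}\mathbb 1(|g_{k,j}|\le L)$ changes $M_k$ in $L^1$ by at most $\mathbf E\min\{G(\xi_0),G(\xi_0)^2/L\}$. This bound tends to zero as $L\to\infty$. The truncated average has variance at most $KL^2m^{-k}(1+\sum_{1\le h\le m^k}\alpha(h))$, which tends to zero as $k\to\infty$. So $M_k-\mathbf EM_k\to0$ in probability.

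By Lemma 3.2 and Fubini's theorem, we may fix a realization of $\xi'$ and obtain constants $c_k$ with $M_k-c_k\to0$ w.p. 1. Then $c_k-\mathbf EM_k\to0$, which proves (3.7).

We pass to all $n$ by a positivity argument in the manner of Etemadi (1981). Fix $J$, and let $P_{k,a}$ be the set of integers in $((a-1)m^k/J,\ am^k/J]$. For $m^{k-1}<n\le m^k$, the sum in (2.3) is at most, in absolute value,

$$\sum_{a=1}^J\Big|\sum_{i\in P_{k,a}}\{g_i(\xi_i)-\mathbf Eg_i(\xi_i)\}\Big|+\max_a\sum_{i\in P_{k,a}}\{|g_i(\xi_i)|+\mathbf E|g_i(\xi_i)|\}.$$

Apply (3.7) to the arrays $g_i\mathbb 1(i\in P_{k,a})$ and $|g_i|\mathbb 1(i\in P_{k,a})$. With probability 1, the last display equals

$$o(m^k)+2\max_a\mathbf E\sum_{i\in P_{k,a}}|g_i(\xi_0)| .$$

By the Cauchy–Schwarz inequality, this is at most $m^k\{2J^{-1/2}\mathbf EG(\xi_0)+o(1)\}$. Divide by $n>m^{k-1}$ and let $J\to\infty$. □

**Proof of Theorem 2.3.** (a) Let $\eta_N$ be the supremum of $\mu(\bigcup_{k\ge N}I_k)$ over all choices $I_k\in\mathcal D_k$. Then $\eta_N\to0$. Otherwise there would be $\eta>0$ and infinitely many disjoint finite ranges of $k$, each with a choice of intervals whose union has mass above $\eta$. Joining these choices would give $\mu(\limsup I_k)\ge\eta$, contrary to (2.4).

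Fix $N$ and choose intervals greedily. Start with $A_{N-1}=\emptyset$. For $k\ge N$, let $I_k\in\mathcal D_k$ maximize $\mu(I\setminus A_{k-1})$, call the maximum $\rho_k$, and put $A_k=A_{k-1}\cup I_k$. With $A=\bigcup_kA_k$, we have

$$\sum_{k\ge N}\rho_k=\mu(A)\le\eta_N,\qquad \mu(I\setminus A)\le\rho_k\quad(I\in\mathcal D_k,\ k\ge N).$$

Let $\epsilon''$ be obtained from $\epsilon$ by the linear filter whose transfer function is the indicator of $A\cup(-A)$, and let $\epsilon'=\epsilon-\epsilon''$. Both sequences are real and stationary, being $L^2$ limits of finite moving averages of $\epsilon$.

For any weight array, Lemma 3.4(a) gives $\mathbf ES_k(\epsilon')^2\le K\rho_k$. These bounds are summable, so $S_k(\epsilon')\to0$ w.p. 1. Also $S_k(\epsilon'')^2\le2^{-k}\sum_{j\le2^k}(\epsilon_j'')^2$. By the ergodic theorem, the right side converges w.p. 1 to a limit with mean at most $2\eta_N$. Hence $\mathbf E\limsup_kS_k(\epsilon)^2\le2\eta_N$. Let $N\to\infty$ and apply Lemma 3.4(b).

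(b) Let the arcs $I_k$ violate (2.4), and put $\sigma^2=\mu(\mathbb T)$. Take $\Theta$ with law $\mu/\sigma^2$ and, independently, $\Phi$ uniform on $\mathbb T$. The sequence

$$\epsilon_j=\frac{\sigma}{\sqrt2}\{e(j\Theta+\Phi)+e(-j\Theta-\Phi)\}$$

is real, bounded and stationary, with mean zero and spectral measure $\mu$.

Choose $\theta_k\in I_k$, and put $w_j=e(-j\theta_k)$ for $j\in Q_{k-1}$, $k\ge2$, with $w_1=0$. If $\Theta\in I_k$, the points $e(j(\Theta-\theta_k))$, $j\in Q_{k-1}$, lie in a quarter circle. Their average therefore has modulus at least $1/\sqrt2$. Integrating over $\Phi$, we see that the average of $w_j\epsilon_j$ over $Q_{k-1}$ then has conditional mean square at least $\sigma^2/4$ given $\Theta$.

With positive probability, $\Theta\in I_k$ for infinitely many $k$. By bounded convergence, the block averages cannot tend to zero w.p. 1. Lemma 3.3 and (3.1) complete the proof. □

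**Proof of Theorem 2.4.** We may assume that $\mu(\mathbb T)=1$. Since (SC) depends only on the law of the errors, we may also assume that

$$\epsilon_j=\int\cos(2\pi j\theta)\,dZ_1+\int\sin(2\pi j\theta)\,dZ_2,$$

where $Z_1,Z_2$ are independent Gaussian white noises on $[0,1)$ with variance measure $\mu$. With $Z=Z_1-\sqrt{-1}Z_2$, we have $S_k(\epsilon)=\operatorname{Re}\int\phi_k\,dZ$.

*Sufficiency.* Under (2.5), $\mu$ has no atoms. Thus $\theta\mapsto Z([0,\theta))$ is a planar Brownian motion with a continuous time change. Let $Z^*(I)$ be the supremum of $|Z(I')|$ over subintervals $I'$ of $I$, so that $\mathbf EZ^*(I)^8\le K\mu(I)^4$. We claim that

$$\Xi=\sup_k\sum_{I\in\mathcal D_k,\ \mu(I)>0}\frac{Z^*(I)^4}{\mu(I)}<\infty\quad\text{w.p. 1}. \tag{3.8}$$

Say that a dyadic interval has class $l\ge0$ if its mass lies in $(2^{-l-1},2^{-l}]$. Let $\mathcal M_l$ be the family of maximal intervals of class $l$. Its members are disjoint, and there are at most $2^{l+1}$ of them. Each $J\in\mathcal M_l$ contains at most one class $l$ interval of $\mathcal D_k$; call $J$ *alive at $k$* if it contains one. The values of $k$ at which $J$ is alive are consecutive.

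The variables $\Gamma_J=2^{l+1}Z^*(J)^4$, $J\in\mathcal M_l$, are independent, with $\mathbf E\Gamma_J^2\le K4^{-l}$. The $k$th sum in (3.8) is at most

$$\sum_l\ \sum_{J\in\mathcal M_l\text{ alive at }k}\Gamma_J,$$

whose mean is at most $K\sum_{I\in\mathcal D_k}\mu(I)=K$. For fixed $l$, the centered inner sum is a difference of two partial sums of the $\Gamma_J-\mathbf E\Gamma_J$. In one, the intervals are ordered by the first level at which they are alive, and in the other by the last. By Doob's inequality, the supremum over $k$ of its absolute value has mean at most $K2^{-l/2}$. Summing over $l$ proves (3.8).

Write $H_k=H_k(\delta)$. Integration by parts gives $|\int_I\phi_k\,dZ|\le v_IZ^*(I)$ for $I\in\mathcal D_k$. By Lemma 3.4(a) and two applications of the Cauchy–Schwarz inequality,

$$\Big|\int_{H_k}\phi_k\,dZ\Big|\le K\Big(\sum_{I\in\mathcal D_k,\ I\subset H_k}Z^*(I)^2\Big)^{1/2}\le K\{\mu(H_k)\,\Xi\}^{1/4}\to0\quad\text{w.p. 1}.$$

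The remaining part, $\operatorname{Re}\int_{H_k^c}\phi_k\,dZ$, is centered Gaussian with variance at most $K\delta/\log k$. The Borel–Cantelli lemma now gives $\limsup_k|S_k(\epsilon)|\le K\sqrt\delta$ w.p. 1. Let $\delta\to0$ and apply Lemma 3.4(b).

*Necessity.* Suppose that (2.5) fails for some $\delta$. Keep all the intervals of $H_k(\delta)$, or $\lfloor(\log k)/2\rfloor$ of them if there are more. This gives $\eta>0$ and, for infinitely many $k$, a family $\mathcal I\subset\mathcal D_k$ of intervals of positive mass with

$$|\mathcal I|\le\tfrac12\log k,\qquad \sum_{I\in\mathcal I}\mu(I)\ge\eta. \tag{3.9}$$

Fix such a $k$, and let $\theta_I$ be the left endpoint of $I$. For $\mathbf s\in\{-1,1\}^{\mathcal I\times\{1,2\}}$, put

$$f_j(\mathbf s)=\sum_{I\in\mathcal I}\sqrt{\mu(I)}\,\{s_{I,1}\cos(2\pi j\theta_I)+s_{I,2}\sin(2\pi j\theta_I)\}.$$

Let $\mathbf S$ be the vector of signs of the $Z_1(I)$ and $Z_2(I)$. Its entries are independent fair signs, so $\mathbf Ef_j(\mathbf S)^4\le3$. For $1\le j\le2^{k-3}$,

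$$\mathbf Ef_j(\mathbf S)\epsilon_j=\sqrt{2/\pi}\sum_{I\in\mathcal I}\int_I\cos\{2\pi j(\theta-\theta_I)\}\,d\mu\ge\eta/2 .$$

Put $L=8/\eta$ and $\bar f_j=f_j\mathbb 1(|f_j|\le L)$. Then $\mathbf E\bar f_j(\mathbf S)\epsilon_j\ge\eta/2-\sqrt3/L\ge\eta/4$.

The number of sign vectors is $4^{|\mathcal I|}\le k^{\log2}=o(k)$. So, for large $k$, we can draw a uniformly random injection $\ell$ from the sign vectors into the integers of $(k/2,k-3]$, independently of $Z$. Put $w_j=\bar f_j(\mathbf s)$ for $j\in Q_{\ell(\mathbf s)}$. Let $R$ be the average of $w_j\epsilon_j$ over $Q_{\ell(\mathbf S)}$.

Given $Z$, the index $\ell(\mathbf S)$ is uniform, so it is independent of $Z$. Hence $\mathbf ER\ge\eta/4$ and $\mathbf ER^2\le L^2$. By the Cauchy–Schwarz inequality,

$$\mathbf P(R>\eta/8)\ge\{\eta/(8L)\}^2 .$$

Fix an injection for which this bound holds. Repeat the construction along values of $k$ with disjoint ranges $(k/2,k-3]$, and put $w_j=0$ wherever it has not been defined. The sequence $\{w_j\}$ is nonrandom and bounded. With probability at least $\{\eta/(8L)\}^2$, infinitely many block averages of $w_j\epsilon_j$ exceed $\eta/8$. Now apply Lemma 3.3 and (3.1).

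*The last assertion.* Suppose again that (2.5) fails, and fix positive integers $J$ and $q_0$. Take $\mathcal I$ as in (3.9). By Dirichlet's theorem, there is a positive multiple $q$ of $q_0$, with $q\le q_0(16J)^{|\mathcal I|}$, such that every $q\theta_I$ is within $1/(16J)$ of an integer. The bound on $q$ is polynomial in $k$. So for large $k$, $q\theta$ is within $1/(8J)$ of an integer for all $\theta\in\bigcup\mathcal I$. Therefore

$$\frac\eta2\le\int\Big|\frac1J\sum_{j=1}^Je(jq\theta)\Big|^2d\mu\le\frac1J+\sup_{h\ge q_0}|r(h)| .$$

Since $J$ and $q_0$ are arbitrary, $r(h)$ does not tend to zero. □

**Proof of Theorem 2.5.** For $l\ge1$, put $s_l=2^{l^2}$, $q_l=s_l^2$ and $N_l=2^{q_{l+1}}$. Let $x_j=1$ for $j\le16$. For $q_l<k\le q_{l+1}$ and $j\in Q_k$, let

$$x_j=s_l\,\mathbb 1(j\equiv k \bmod q_l).$$

Since $q_l$ divides $2^{k-1}$, the average of $x_j^2$ over $Q_k$ is $1$, and that of $x_j$ is $1/s_l$. As $q_l<k$, we have $\sum_{j\le n}x_j^2=n+O(\log n)$ and $x_n=O(\sqrt{\log n})$.

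Let $a_{l,j}$ and $b_{l,j}$, for $l\ge1$ and $j\in\mathbb Z$, be independent Bernoulli variables with mean $\pi_l=2^{-l}/N_l$. Let $\chi_{l,j}$ be the indicator of the event

$$j-\max\{i\le j:a_{l,i}=1\}\equiv-1\pmod{q_l}.$$

The left side has a decreasing probability mass function on $\{0,1,\dots\}$, so $\mathbf E\chi_{l,j}\le1/q_l$. Put $f_j=\sum_lls_l\chi_{l,j}$. This is a causal function of an iid sequence, and for $1\le\nu<2$ its $L^\nu$ norm is at most $\sum_lls_l^{1-2/\nu}<\infty$.

By the Borel–Cantelli lemma, w.p. 1, for all large $l$,

$$a_{l,j}=b_{l,j}=0\qquad(1\le j\le N_l). \tag{3.10}$$

Let $k_l$ be the first integer in $(q_l,q_{l+1}]$ congruent to $\max\{i\le0:a_{l,i}=1\}-1$ modulo $q_l$. When (3.10) holds, $\chi_{l,j}=\mathbb 1(j\equiv k_l\bmod q_l)$ for $1\le j\le N_l$. The average of $x_jf_j$ over $Q_{k_l}$ is then at least $l$.

For (a), take $\epsilon_j=f_j-\mathbf Ef_0$. For all large $l$, the average of $x_j\epsilon_j$ over $Q_{k_l}$ is at least $l-\mathbf Ef_0/s_l$, which tends to infinity.

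For (b), we center by rare large jumps (cf. Elton (1981)), and take

$$\epsilon_j=f_j-\sum_{t\ge1}ts_t\chi_{t,j}\,b_{t,j}/\pi_t .$$

This sequence is stationary and ergodic, with $\mathbf E|\epsilon_j|\le2\mathbf Ef_0$. Given all the $a$'s and all $b_{t,i}$ with $i<j$, the variable $\epsilon_j$ has mean zero. So $\{\epsilon_j\}$ is a martingale difference sequence.

By (3.10), for large $l$ the subtracted terms with $t\ge l$ vanish on $Q_{k_l}$. The terms with $t<l$ reduce the average of $x_j\epsilon_j$ over $Q_{k_l}$ by a nonnegative amount. The index $k_l$ depends only on the $a$'s, so the conditional mean of this amount given the $a$'s is at most

$$s_l^{-1}\sum_{t<l}ts_t\le l^22^{1-2l}.$$

These bounds are summable, so the amount tends to zero w.p. 1. Again the averages of $x_j\epsilon_j$ over $Q_{k_l}$ tend to infinity.

In both cases $\limsup_n|W_n|=\infty$ w.p. 1, and the theorem follows from (3.1). □

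## References

Basu, S. and Michailidis, G. (2015). Regularized estimation in sparse high-dimensional time series models. *Ann. Statist.*, **43**, 1535–1567.

Baxter, J., Jones, R., Lin, M. and Olsen, J. (2004). SLLN for weighted independent identically distributed random variables. *J. Theoret. Probab.*, **17**, 165–181.

Berbee, H. (1987). Convergence rates in the strong law for bounded mixing sequences. *Probab. Theory Related Fields*, **74**, 255–270.

Bradley, R. C. (2005). Basic properties of strong mixing conditions. A survey and some open questions. *Probab. Surv.*, **2**, 107–144.

Chatterjee, A. and Lahiri, S. N. (2011). Strong consistency of Lasso estimators. *Sankhyā A*, **73**, 55–78.

Chen, G.-J., Lai, T. L. and Wei, C. Z. (1981). Convergence systems and strong consistency of least squares estimates in regression models. *J. Multivariate Anal.*, **11**, 319–333.

Conze, J.-P. (1973). Convergence des moyennes ergodiques pour des sous-suites. *Bull. Soc. Math. France, Mém.*, **35**, 7–15.

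Dehling, H. and Philipp, W. (1982). Almost sure invariance principles for weakly dependent vector-valued random variables. *Ann. Probab.*, **10**, 689–701.

Elton, J. (1981). A law of large numbers for identically distributed martingale differences. *Ann. Probab.*, **9**, 405–412.

Etemadi, N. (1981). An elementary proof of the strong law of large numbers. *Z. Wahrsch. Verw. Gebiete*, **55**, 119–122.

Gallagher, P. X. (1967). The large sieve. *Mathematika*, **14**, 14–20.

Han, Y. and Tsay, R. S. (2020). High-dimensional linear regression for dependent data with applications to nowcasting. *Statist. Sinica*, **30**, 1797–1827.

Ibragimov, I. A. (1975). A note on the central limit theorem for dependent random variables. *Theory Probab. Appl.*, **20**, 135–141.

Jones, R. L., Kaufman, R., Rosenblatt, J. M. and Wierdl, M. (1998). Oscillation in ergodic theory. *Ergodic Theory Dynam. Systems*, **18**, 889–935.

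Knight, K. and Fu, W. (2000). Asymptotics for lasso-type estimators. *Ann. Statist.*, **28**, 1356–1378.

Lai, T. L., Robbins, H. and Wei, C. Z. (1978). Strong consistency of least squares estimates in multiple regression. *Proc. Nat. Acad. Sci. U.S.A.*, **75**, 3034–3036.

Maruyama, G. (1949). The harmonic analysis of stationary stochastic processes. *Mem. Fac. Sci. Kyushu Univ. Ser. A*, **4**, 45–106.

McLeish, D. L. (1975). A maximal inequality and dependent strong laws. *Ann. Probab.*, **3**, 829–839.

Rio, E. (1995). A maximal inequality and dependent Marcinkiewicz–Zygmund strong laws. *Ann. Probab.*, **23**, 918–937.

Solo, V. (1981). Strong consistency of least squares estimators in regression with correlated disturbances. *Ann. Statist.*, **9**, 689–693.

Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. *J. Roy. Statist. Soc. Ser. B*, **58**, 267–288.

Wong, K. C., Li, Z. and Tewari, A. (2020). Lasso guarantees for β-mixing heavy-tailed time series. *Ann. Statist.*, **48**, 1124–1142.

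Wu, W. B. and Wu, Y. N. (2016). Performance bounds for parameter estimates of high-dimensional linear models with correlated errors. *Electron. J. Stat.*, **10**, 352–379.

Yajima, Y. (1988). On estimation of a regression model with long-memory stationary errors. *Ann. Statist.*, **16**, 791–807.
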